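\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nc}[1]{\|#1\|_{\circ}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}

\title{Consensus from random initial states on symmetric star boundaries:
dimension versus mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly average their neighbors' states and project the result radially onto a sphere or another star boundary are seen to agree in simulations, although on directed graphs they can fail to do so from an open set of initial states. The known general guarantee needs a dimension $d$ proportional to the number $n$ of agents. We show that, for random initial states, the dimension need only grow polynomially with $\log n$ and with the mixing time $\tau$ of the strongly connected network. On agent-specific $l_p$-spheres with $1\le p\le2$ and uniform initial directions, consensus of directions has high probability once $d\ge C(\tau\log n)^9$. For finite $p>2$ the same holds with $d^{2/p}$ in place of $d$. Both are cases of a theorem for symmetric star boundaries under concentration and curvature assumptions. On the Euclidean sphere, with diagonally dominant weights and Gaussian initial directions of bounded anisotropy, $d\ge C\tau\log^2n$ suffices. Conversely, we construct networks with $\tau=O(d)$ and polynomially many agents on which the probability of consensus tends to zero, both on agent-specific ellipsoids with uniform initial directions and on the sphere with anisotropic ones. For this class of initial laws, the Euclidean bound is therefore optimal up to the factor $\log^2 n$.
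\end{abstract}

\section{Introduction}

Consensus, the task of bringing a group of agents to a common state through local exchanges, is well understood when the states are averaged in a Euclidean space \citep{olfati}. When the states are directions, the simplest rule is to average and then rescale. \citet{star} studied this rule on strongly connected directed graphs, letting each of the $n$ agents rescale onto its own \emph{star boundary} in $\R^d$, such as an $l_p$-sphere. They proved that the directions reach consensus exactly when a certain continuous function of the initial state is nonzero. Having observed consensus in each of $10^8$ random simulations, they conjectured that this function vanishes only on a null set.

Their function depends on the whole trajectory and is hard to evaluate. It is nonzero if the initial states lie in an open half-space. For uniformly random directions this holds almost surely when $n\le d$, but it is unlikely once $n$ is appreciably larger than $2d$ \citep{wendel}. The same condition $n\le d$ appears in the analysis of self-attention with layer normalization \citep{glpr,wu}.

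For symmetric weights on the Euclidean sphere, a potential function is available. It shows that non-consensus equilibria are unstable when $d\ge3$ \citep{markdahl,sphere}, and that expander graphs synchronize on the circle \citep{abdalla}. These arguments do not apply to directed graphs or to other boundaries. Indeed, the conjecture is false: \citet{rotations} found directed networks with attracting rotations for $d=2$ and $d=3$. The question behind the conjecture remains. How likely is consensus when there are many more agents than dimensions, and which property of the network decides this?

The main contribution of this paper is to show that, in high dimension, the mixing time $\tau$ of \emph{linear} averaging on the network can take the place of the number of agents. There are three results.
\begin{enumerate}
\item For uniform initial directions on symmetric star boundaries satisfying Assumption~\ref{ass:boundary}, consensus has high probability if an effective dimension $\kappa$ is at least $C(\tau\log n)^9$ (Theorem~\ref{thm:star}). For $l_p$-spheres with finite $p$, one can take $\kappa$ of order $d^{\min\{1,2/p\}}$. On rapidly mixing networks, such as sparse random regular digraphs, a polylogarithmic dimension thus replaces the linear one.
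\item On the Euclidean sphere, with diagonally dominant weights and Gaussian initial directions of bounded anisotropy, $d\ge C\tau\log^2n$ suffices (Theorem~\ref{thm:sphere}).
\item In both settings a dimension of order $\tau$ is needed in general. There are networks with $\tau\le Cd$ and polynomially many agents that fail with probability tending to one (Theorem~\ref{thm:converse}).
\end{enumerate}
The first two results bound the probability of failure and do not claim that it is zero. They do not cover small $d$, non-symmetric boundaries or $p=\infty$.

The positive results rest on one observation. The derivative of a radial projection is a multiple of the identity plus a matrix of rank one. After $t$ steps, the derivative of the algorithm is thus a positive combination of matrices that differ from the identity by rank at most $t$. We use this, together with concentration of norms as in the proof of Dvoretzky's theorem by \citet{milman}, to show that each state stays close to a deterministic nonnegative combination of the initial Gaussian vectors. For all-to-all attention, \citet{glpr} made a related comparison with orthogonal initial states when $d$ is large relative to $n$. In the Euclidean case we take the trace of the response to a common displacement of all agents. \citet{markdahl} used this device at equilibria. Here it is applied along trajectories and combined with Gaussian integration by parts \citep{stein}.

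Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:algorithm} states the algorithm and the problem. Section~\ref{sec:prelim} develops estimates on finite time intervals. The three theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminary notation and definitions}\label{sec:notation}

\subsection{Vectors, matrices and graphs}
Vectors are rows, $|x|$ is the Euclidean norm, and $[M]_i$ is the $i$-th row of a matrix $M$. The space $\R^{n\times d}$ carries the Frobenius norm. Inequalities between vectors or matrices are entrywise, logarithms are natural, and $n\ge2$. A nonnegative matrix $A=[a_{ij}]$ is a \emph{weight matrix} for the directed graph whose edges are the pairs $(i,j)$ with $a_{ij}>0$. It is \emph{diagonally dominant} if $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$.

The \emph{mixing time} of a row-stochastic matrix $W$ is the least integer $\tau\ge1$ for which any two rows of $W^\tau$ are at $l_1$-distance at most $1$. By submultiplicativity \citep[Chapter~4]{levin},
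\begin{equation}\label{eq:mix}
\|[W^{k\tau}]_i-[W^{k\tau}]_j\|_1\le2^{1-k}\qquad\text{for all }i,j,k.
\end{equation}

\subsection{Star boundaries and radial projections}
A continuous function $\gamma:\mathbb S^{d-1}\to(0,\infty)$ defines the star boundary $\{\gamma(u)u:|u|=1\}$. Its \emph{gauge} and its \emph{radial projection} are
\[
\varphi(x)=\frac{|x|}{\gamma(x/|x|)},\qquad P(x)=\frac{x}{\varphi(x)},\qquad x\neq0,
\]
with $\varphi(0)=0$. The boundary is \emph{symmetric} if $\varphi$ is even. The gauge of the unit sphere of a norm is that norm.

\subsection{Gaussian vectors}
We write $z\in\R^d$ and $Z\in\R^{n\times d}$ for arrays of independent centered Gaussian entries of variance $1/d$, and $Z'$ for an independent copy of $Z$. Two standard inequalities are used. If $F$ is a Lipschitz map from $\R^{n\times d}$ to a finite-dimensional normed space, then
\begin{equation}\label{eq:pisier}
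\E\|F(Z)-\E F(Z)\|\le\tfrac\pi2\,\E\|DF(Z)[Z']\|.
\end{equation}
This is the Maurey--Pisier inequality \citep[Theorem~2.2]{pisier}. If $F$ is real-valued and $\Lambda$-Lipschitz, and $m$ is a median of $F(Z)$, then \citep[Chapter~1]{lt}
\begin{equation}\label{eq:conc}
\Pr(F(Z)>m+s)\le\exp\big(-ds^2/(2\Lambda^2)\big),\qquad s>0.
\end{equation}

\section{Algorithm and problem formulation}\label{sec:algorithm}

\subsection{Algorithm}
Agent $i$ has a star boundary given by $\gamma_i$, with gauge $\varphi_i$ and radial projection $P_i$. The algorithm of \citet{star} is
\begin{equation}\label{eq:alg}
x_i(t+1)=P_i\Big(\sum_{j=1}^na_{ij}x_j(t)\Big),\qquad t\ge0.
\end{equation}
The matrix with rows $x_i(t)$ is denoted by $X(t)$.

\begin{assumption}\label{ass:graph}
$A$ is a weight matrix with positive diagonal for a strongly connected graph.
\end{assumption}

To exclude a zero argument in \eqref{eq:alg}, \citet{star} require
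\begin{equation}\label{eq:dominance}
a_{ii}\min\gamma_i>\sum_{j\ne i}a_{ij}\max\gamma_j\qquad\text{for all }i.
\end{equation}
On high-dimensional $l_p$-spheres with $p\neq2$ this forces very small steps, so we do not impose it in general. When all agents use the same norm, diagonal dominance already excludes a zero argument.

Let $\mu_i=\E\varphi_i(z)$. Replacing $x_i$, $\varphi_i$ and $a_{ij}$ by $\mu_ix_i$, $\varphi_i/\mu_i$ and
\[
w_{ij}=\frac{a_{ij}/\mu_j}{\sum_ka_{ik}/\mu_k}
\]
does not change the directions. Throughout, $\tau$ is the mixing time of $W=[w_{ij}]$. If the boundaries are rotated copies of one another, then $W$ is just $A$ with normalized rows.

\subsection{Problem formulation}
We say that there is \emph{consensus} if \eqref{eq:alg} is defined for all $t$ and the directions $x_i(t)/|x_i(t)|$ converge to a common unit vector. When the boundaries coincide, the states then converge to a common point.

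The initial states are $x_i(0)=P_i(z_i)$, where $z_1,\dots,z_n$ are independent centered Gaussian vectors. We speak of \emph{uniform initial directions} if $z_i=[Z]_i$. This is the initialization used in the simulations of \citet{star}. We speak of \emph{anisotropy at most $K$} if the covariance of each $z_i$ has its eigenvalues in $[1/(Kd),K/d]$. The problem is to find how large $d$ must be for consensus to be likely.

It suffices to reach a half-space. Under \eqref{eq:dominance}, this is part of Corollary~2 of \citet{star}. We include a short proof because \eqref{eq:dominance} is not assumed.

\begin{lemma}\label{lem:half}
Suppose Assumption~\ref{ass:graph} holds and, for some $t_0$ and $u\in\R^d$, we have $x_i(t_0)u^\top>0$ for all $i$. Then there is consensus, and the directions converge linearly.
\end{lemma}
\begin{pf}
The inequalities persist, so the algorithm stays defined. Put $y_i=x_i/(x_iu^\top)$. Then $y_i(t+1)$ is a convex combination of the $y_j(t)$ with coefficients proportional to $a_{ij}/\varphi_j(y_j(t))$. All $y_j(t)$ remain in the convex hull of the $y_j(t_0)$, which is compact and avoids the origin. The positive coefficients are therefore bounded below, and so are all entries of any product of $n$ consecutive coefficient matrices. Hence the convex hulls shrink to a point at a geometric rate.
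\end{pf}

\section{Preliminary results}\label{sec:prelim}

This section gives two ways of controlling the algorithm on a finite time interval. The first applies to a class of star boundaries. The second is sharper and applies to the Euclidean sphere.

\subsection{Linear approximation on symmetric star boundaries}

\begin{assumption}\label{ass:boundary}
The gauges are even and normalized so that $\E\varphi_i(z)=1$. There are a norm $\nc{\cdot}$ on $\R^d$ and numbers $K\ge1$, $\kappa>0$ with the following properties.
\begin{enumerate}
\item[(i)] $|\varphi_i(x)-\varphi_i(y)|\le\nc{x-y}\le\sqrt{d/\kappa}\,|x-y|$ for all $i,x,y$.
\item[(ii)] Whenever $\varphi_i(x)=1$, there is a vector $\nu$, called a normal at $x$, such that $\varphi_i(x+y)\ge1+y\nu^\top-K\nc{y}^2$ for all $y$.
\item[(iii)] $\E\nc{z}^2\le K^2$, and $\E\nc{\sum_jY_j}^2\le K^2\sum_j\E\nc{Y_j}^2$ for all independent symmetric random vectors $Y_j$.
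\end{enumerate}
\end{assumption}

The number $\kappa$ plays the role of the Dvoretzky dimension. Property (ii) holds for every convex gauge, and it also permits a bounded amount of inward curvature. The second part of (iii) says that $\nc{\cdot}$ has type $2$. Corollary~\ref{cor:lp} verifies the assumption for $l_p$-spheres. We put $L=\sqrt{d/\kappa}$. Letting $y\to0$ in (ii) and using (i) shows that every normal satisfies $|\nu|\le L$.

The derivative of a radial projection involves $I_d-\nu^\top x$, which need not be a contraction. The next lemma gives a condition under which products of such matrices do not grow exponentially. Its proof is the usual energy argument for the Gauss--Seidel iteration.

\begin{lemma}\label{lem:product}
Let $t\le T$. For $0\le k<t$, let $x_k,\nu_k\in\R^d$ and $\alpha_k\in\R^n$ satisfy $\nc{x_k}\le R$ and $|\alpha_k|\le1.1$, and suppose that
\[
|x_k\nu_l^\top-\alpha_k\alpha_l^\top|\le1/(4T)\qquad\text{for }k<l.
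\]
Then $\Pi=(I_d-\nu_0^\top x_0)\cdots(I_d-\nu_{t-1}^\top x_{t-1})$ satisfies, for all $\xi\in\R^d$,
\[
\nc{\xi\Pi-\xi}\le4R\sqrt T\Big(\sum_l(\xi\nu_l^\top)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{pf}
Applying the factors in order gives $\xi\Pi=\xi-\sum_kb_kx_k$, where
$b_l+\sum_{k<l}b_kx_k\nu_l^\top=\xi\nu_l^\top$. Multiply this by $b_l$ and sum over $l$. Since $\sum_{k<l}|b_kb_l|\le T|b|^2/2$, we get
\[
\sum_lb_l\,\xi\nu_l^\top\ge|b|^2+\frac12\Big|\sum_kb_k\alpha_k\Big|^2-\frac12\sum_kb_k^2|\alpha_k|^2-\frac{|b|^2}8\ge\frac{|b|^2}4.
\]
Thus $|b|\le4(\sum_l(\xi\nu_l^\top)^2)^{1/2}$, while $\nc{\sum_kb_kx_k}\le R\sqrt T|b|$.
\end{pf}

The next result holds for every row-stochastic $W$.

\begin{proposition}\label{prop:linear}
Suppose Assumption~\ref{ass:boundary} holds and $x_i(0)=P_i([Z]_i)$. There are $C,c>0$, depending only on $K$, such that the following holds for each integer $T\ge1$ with $q:=\kappa/T^8\ge C\log(nT)$. There are $\delta\le10^{-3}T^{-2}$ and deterministic nonnegative vectors $\alpha_i(t)\in\R^n$, $0\le t\le T$, such that
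\begin{enumerate}
\item[(1)] $\alpha_i(0)=[I_n]_i$, each $\alpha_i(t+1)$ is a positive multiple of $\sum_jw_{ij}\alpha_j(t)$, and $\big||\alpha_i(t)|-1\big|\le\delta$;
\item[(2)] with probability at least $1-e^{-cq}$, the algorithm is defined up to time $T$ and
\[
\nc{x_i(t)-\alpha_i(t)Z}\le2\delta,\qquad
|x_j(t)\nu_i(t)^\top-\alpha_j(t)\alpha_i(t)^\top|\le\frac1{4T}
\]
for all $i,j$ and $t\le T$, where $\nu_i(t)$ is any normal at $x_i(t)$.
\end{enumerate}
\end{proposition}

\begin{pf}
Put $\eta=c_1/T$, $\delta=\eta^2$ and $\varepsilon=c_2\delta/T$. The small constants $c_1,c_2$ depend only on $K$, and the constant in the lower bound on $q$ is chosen after them. In the estimates below, $C$ and $C_0$ depend only on $K$, and not on $c_1$, $c_2$ or $t$.

A \emph{node} of time $t$ is a pair $g=(i,t)$. We write $x_g=x_i(t)$ and $\varphi_g=\varphi_i$. For $t=0$ let $s_g=[Z]_i$ and $\sigma_g=[I_n]_i$. For $t\ge1$ let
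\[
s_g=\sum_jw_{ij}x_{(j,t-1)},\qquad\sigma_g=\sum_jw_{ij}\alpha_{(j,t-1)}.
\]
Then $x_g=s_g/\ell_g$, where $\ell_g=\varphi_g(s_g)$. We shall choose numbers $\lambda_g>0$ and put $\alpha_g=\sigma_g/\lambda_g$. The \emph{defects} of time $t$ are the following functions of $Z$, where $g$ has time $t$ and $h$ has time at most $t$:
\begin{equation}\label{eq:defects}
\frac{|\ell_g-\lambda_g|}{\varepsilon\lambda_g},\quad
\frac{\nc{s_g-\sigma_gZ}}{\delta\lambda_g},\quad
\frac{\nc{\alpha_gZ}}{50K},\quad
\frac{\big|\varphi_g((\alpha_g\pm\eta\alpha_h)Z)-|\alpha_g\pm\eta\alpha_h|\big|}{\delta}.
\end{equation}
There are at most $5n^2(T+1)^2$ defects in all.

Let $\Psi_{-1}=0$ and $\Omega_t=\{\Psi_t<1\}$. On $\Omega_{t-1}$, define $\Psi_t$ as the maximum of $\Psi_{t-1}$ and the defects of time $t$, truncated at $1$. Elsewhere put $\Psi_t=1$. The first defect ensures that the states up to time $t$ are defined on $\Omega_t$. With $\Lambda=C_0TL/\varepsilon$, we prove by induction on $t$ that
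\begin{enumerate}
\item[(a)] $\big||\alpha_g|-1\big|\le\delta$ for all nodes up to time $t$;
\item[(b)] $\Psi_t$ is even and $\Lambda$-Lipschitz;
\item[(c)] $f_t:=\Pr(\Psi_t>1/2)$ is at most $\exp(-d/(128\Lambda^2))$ times the number of defects up to time $t$.
\end{enumerate}
The ratio $d/\Lambda^2$ is a constant multiple of $q$. Hence $4\Lambda\le\sqrt d$, and (c) implies
\begin{equation}\label{eq:ft}
f_t\le e^{-cq}\le1/(4n\kappa).
\end{equation}
The three claims are trivial for $t=-1$. Assume them for $t-1$, where $0\le t\le T$.

\emph{Step 1: states and normals on $\Omega_{t-1}$.}
For nodes up to time $t-1$, the first three defects give
\begin{equation}\label{eq:close}
\nc{x_g-\alpha_gZ}\le\delta+102K\varepsilon\le2\delta,\qquad\nc{x_g}\le52K.
\end{equation}
Let $\nu_g$ be a normal at $x_g$, and let $h$ be no later than $g$. Property (ii), \eqref{eq:close}, the last defect and the inequality $a\le(1+a^2)/2$ give
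\begin{align*}
1\pm\eta\,x_h\nu_g^\top-C\eta^2&\le\varphi_g(x_g\pm\eta x_h)\le|\alpha_g\pm\eta\alpha_h|+5\delta\\
&\le1\pm\eta\,\alpha_h\alpha_g^\top+C\eta^2.
\end{align*}
For small $c_1$ it follows that
\begin{equation}\label{eq:pairing}
|x_h\nu_g^\top-\alpha_h\alpha_g^\top|\le C\eta\le1/(4T).
\end{equation}

\emph{Step 2: the derivative on $\Omega_{t-1}$.}
For nodes $h$ up to time $t-1$, the functions $s_h$ and $\ell_h$ are locally Lipschitz on this open set, and so differentiable almost everywhere. At such a point, (ii) gives $D\ell_h[\Xi]\ge Ds_h[\Xi]\nu_h^\top$ for every $\Xi\in\R^{n\times d}$. Both sides are linear in $\Xi$, so they are equal, and
\[
Dx_h[\Xi]=\ell_h^{-1}Ds_h[\Xi](I_d-\nu_h^\top x_h).
\]
Now let $g=(i,t)$. Summing over the sequences $\mathbf i=(i_0,\dots,i_t)$ with $i_t=i$, we obtain
\[
Ds_g[\Xi]=\sum_{\mathbf i}\omega_{\mathbf i}\,[\Xi]_{i_0}\Pi_{\mathbf i},\qquad
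\omega_{\mathbf i}=\prod_{k=0}^{t-1}\frac{w_{i_{k+1}i_k}}{\ell_{(i_k,k)}}.
\]
Here $\Pi_{\mathbf i}$ is the product in Lemma~\ref{lem:product} for the nodes $(i_k,k)$, $k<t$. That lemma applies by (a), \eqref{eq:close} and \eqref{eq:pairing}.

Let $\tilde\sigma_j$ be the sum of the $\omega_{\mathbf i}$ with $i_0=j$. Replacing each $\ell$ by the corresponding $\lambda$ turns $\tilde\sigma$ into $\sigma_g$. All terms are nonnegative, so $|\tilde\sigma-\sigma_g|\le2T\varepsilon|\sigma_g|$. Lemma~\ref{lem:product} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
\nc{Ds_g[\Xi]}\le CTL\sum_j\tilde\sigma_j|[\Xi]_j|\le CTL|\sigma_g|\,\|\Xi\|_F.
\end{equation}
For a Gaussian direction there is a much better bound. Write
\[
Ds_g[Z']=\tilde\sigma Z'+\sum_jY_j,\qquad
Y_j=\sum_{\mathbf i:\,i_0=j}\omega_{\mathbf i}\,[Z']_j(\Pi_{\mathbf i}-I_d),
\]
and let $\E'$ be the expectation over $Z'$. For fixed $Z$, the $Y_j$ are independent and symmetric. Every normal satisfies $\E'([Z']_j\nu^\top)^2\le1/\kappa$. Lemma~\ref{lem:product} and Minkowski's inequality therefore give $(\E'\nc{Y_j}^2)^{1/2}\le CT\kappa^{-1/2}\tilde\sigma_j$. By (iii),
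\begin{equation}\label{eq:nearlinear}
\E'\nc{Ds_g[Z']-\sigma_gZ'}\le CT(\varepsilon+\kappa^{-1/2})|\sigma_g|.
\end{equation}

\emph{Step 3: the new defects are small on average.}
Let $\chi=\min\{1,\max\{0,3-4\Psi_{t-1}\}\}$. This function is even, is supported in $\Omega_{t-1}$, and equals $1$ where $\Psi_{t-1}\le1/2$. Also $\E|D\chi[Z']|\le4\Lambda d^{-1/2}f_{t-1}\le f_{t-1}$. The $\alpha_h$ are nonnegative, so (a) gives $|\sigma_g|\ge1/(2\sqrt n)$. By \eqref{eq:ft},
\begin{equation}\label{eq:cutoff}
f_{t-1}\le\sqrt{f_{t-1}}\le\kappa^{-1/2}|\sigma_g|.
\end{equation}

Extend $F=\chi\,(s_g-\sigma_gZ)$ and $\chi\ell_g$ by zero outside $\Omega_{t-1}$. For $t\ge1$, both $\nc{s_g-\sigma_gZ}$ and $\ell_g$ are at most $C$ on $\Omega_{t-1}$, by \eqref{eq:close}. For $t=0$ we have $\chi\equiv1$. In either case the two functions are Lipschitz, and the terms containing $D\chi$ contribute at most $Cf_{t-1}$ to the right side of \eqref{eq:pisier}.

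Since the gauges are even, $F$ is odd and has mean zero. Note that $T\varepsilon=c_2\delta$ and $T\kappa^{-1/2}=q^{-1/2}T^{-3}$. From \eqref{eq:pisier}, \eqref{eq:nearlinear} and \eqref{eq:cutoff},
\[
\E\nc{F}\le CT(\varepsilon+\kappa^{-1/2})|\sigma_g|\le\delta|\sigma_g|/100.
\]
Define $\lambda_g=\E[\chi\ell_g]$, which equals $1$ if $t=0$. As $\E\varphi_g(\sigma_gZ)=|\sigma_g|$,
\[
\big|\lambda_g-|\sigma_g|\big|\le\E\nc{F}+K|\sigma_g|\sqrt{f_{t-1}}\le\delta|\sigma_g|/50.
\]
This proves (a). Next, \eqref{eq:pisier}, \eqref{eq:lip} and \eqref{eq:cutoff} give
\[
\E|\chi\ell_g-\lambda_g|\le CT\kappa^{-1/2}|\sigma_g|\le\varepsilon\lambda_g/20.
\]
The third defect has mean at most $1/20$ by (iii). The last has mean at most $C\kappa^{-1/2}/\delta\le1/20$ by (i) and \eqref{eq:pisier}. Thus every defect $\Delta$ of time $t$ satisfies
\begin{equation}\label{eq:mean}
\E\big[\Delta\,\mathbf 1_{\{\Psi_{t-1}\le1/2\}}\big]\le1/20.
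\end{equation}

\emph{Step 4: concentration.}
Each such $\Delta$ is even. By (i) and \eqref{eq:lip}, it is locally $\Lambda$-Lipschitz on $\Omega_{t-1}$ if $C_0$ is large enough. The function $\Psi_t$ is continuous because $\Psi_{t-1}\le\Psi_t\le1$. It is locally $\Lambda$-Lipschitz on $\Omega_{t-1}$ and constant elsewhere. This proves (b).

For the same reason, the function $\min\{1,\max\{2\Psi_{t-1}-1,\Delta\}\}$, set to $1$ outside $\Omega_{t-1}$, is $2\Lambda$-Lipschitz. By \eqref{eq:mean}, it exceeds $1/4$ with probability at most $1/5+f_{t-1}<1/2$. By \eqref{eq:conc}, it exceeds $1/2$ with probability at most $\exp(-d/(128\Lambda^2))$. A union bound proves (c).

The induction is complete. Statement (2) follows from \eqref{eq:ft} and Step~1 applied on $\Omega_T$.
\end{pf}

\subsection{Accumulated gains on the Euclidean sphere}

In this subsection all agents are on the Euclidean unit sphere, Assumption~\ref{ass:graph} holds, and $A$ is diagonally dominant. Then $\ell_i(t+1)=|[WX(t)]_i|$ lies between $2w_{ii}-1>0$ and $1$. We define the \emph{accumulated gains}
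\[
r_i(0)=\frac1{|z_i|},\qquad r_i(t+1)=\frac{\sum_jw_{ij}r_j(t)}{\ell_i(t+1)},\qquad R(t)=\max_ir_i(t).
\]
They are the row sums of the nonnegative matrix product that maps the $z_j$ to the $x_i(t)$, which is the product studied by \citet{star} up to the initial scaling. The minimum of the gains is nondecreasing in $t$. We first show that the states cannot avoid all open half-spaces for long unless some gain becomes large.

\begin{lemma}\label{lem:gain}
Let $M\ge1$ be an integer, $m=5\tau$ and $T=16M(2M+2)m$. Suppose that $R(t)\le e^M\min_jr_j(0)$ for all multiples $t\le T$ of $m$. Then the states lie in an open half-space at some time $t\le T$.
\end{lemma}
\begin{pf}
Let $\omega$ be the stationary distribution of $W$, and put $\|X\|_\omega=\sum_i\omega_i|[X]_i|$ and $V(t)=\sum_i\omega_i\log r_i(t)$. By concavity of the logarithm,
\[
V(t+1)-V(t)\ge\sum_i\omega_i\big(1-\ell_i(t+1)\big)=\|X(t+1)-WX(t)\|_\omega.
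\]
Multiplication by $W$ does not increase $\|\cdot\|_\omega$, so
\begin{equation}\label{eq:V}
\|X(t+k)-W^kX(t)\|_\omega\le V(t+k)-V(t).
\end{equation}
Split $[0,T]$ into $16M$ equal blocks. Since $V(T)-V(0)\le M$, there is a block on which $V$ increases by at most $1/16$. Let $t_0$ be its first time, and put $\bar x=\omega X(t_0)$.

For $t$ in the block, \eqref{eq:V} gives $|\omega X(t)-\bar x|\le1/16$, and \eqref{eq:mix} gives $|[W^mX(t)]_i-\omega X(t)|\le1/16$. In particular, $1=\|X(t_0+m)\|_\omega\le|\bar x|+1/8$. With $u=\bar x/|\bar x|$, it follows that
\[
[W^mX(t)]_iu^\top\ge3/4\qquad\text{for all $i$ and all $t$ in the block.}
\]

Let $\beta(t)=\max_i\max\{0,-x_i(t)u^\top\}/r_i(t)$. Between times $t$ and $t+m$, the states and the gains are multiplied by the same matrix $U\ge W^m$. If $a=-x_i(t+m)u^\top\ge0$, then
\begin{equation}\label{eq:outlier}
a+\tfrac34\le\sum_j[U-W^m]_{ij}\big(-x_j(t)u^\top\big)\le\beta(t)\,r_i(t+m).
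\end{equation}
Since $a\le1$, this gives $\beta(t+m)\le\frac47\beta(t)$. Also $\beta(t_0)\le1/\min_jr_j(0)$. If some state had $x_iu^\top\le0$ at the end of the block, then \eqref{eq:outlier} would give $3/4\le(4/7)^{2M+1}e^M<4/7$, which is false.
\end{pf}

A small random displacement shared by all agents keeps the gains from growing quickly.

\begin{proposition}\label{prop:stein}
Let $z_j=b_j+\xi$, where the $b_j$ are fixed and $\xi$ has the law of $\rho z$ for some $\rho>0$. If $\max\{2,\log n\}\le q\le d/12$ and $t+1\le d/2$, then
\[
\big(\E R(t)^q\big)^{1/q}\le\frac{12}\rho\exp\Big(\frac{12q(t+1)}d\Big).
\]
\end{proposition}
\begin{pf}
All derivatives are taken with respect to $\xi$. By induction, the Jacobian of $x_i(t)$ is $r_i(t)$ times a convex combination of products of $t+1$ matrices $I_d-x^\top x$ with $|x|=1$. Such products have operator norm at most $1$, and each factor lowers the trace by at most $1$. Hence
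\[
\|Dx_i(t)\|\le r_i(t),\qquad\operatorname{div}x_i(t)\ge(d-t-1)r_i(t)\ge\tfrac d2r_i(t).
\]
The first bound gives $|\nabla\log\ell_i(t)|\le r_i(t)$ for $t\ge1$. Since $|\nabla\log r_i(0)|=r_i(0)$, another induction gives $|\nabla\log r_i(t)|\le\sum_{s\le t}R(s)$.

Write $r=r_i(t)$ and $x=x_i(t)$. The vector field $r^{q-1}x$ is smooth away from the points $\xi=-b_j$. It is $O(R(0)^{q-1})$ and its derivative is $O(R(0)^q)$, with constants depending on $W$, $t$ and $q$. As $q<d$, these singularities are integrable and produce no boundary term. Gaussian integration by parts gives
\[
\frac d{\rho^2}\E[r^{q-1}x\xi^\top]=\E\operatorname{div}(r^{q-1}x)
\ge\frac d2\E r^q-q\,\E\Big[r^{q-1}\sum_{s\le t}R(s)\Big].
\]
Let $a_s=(\E R(s)^q)^{1/q}$, which is finite. H\"older's inequality and $(\E|\xi|^q)^{1/q}\le2\rho$ yield
\[
(\E r^q)^{1/q}\le\frac4\rho+\frac{2q}d\sum_{s\le t}a_s.
\]
Taking the maximum over the agents costs a factor $n^{1/q}\le3$, so $a_t\le12/\rho+(6q/d)\sum_{s\le t}a_s$. The same holds at all earlier times. Therefore $a_t\le(12/\rho)(1-6q/d)^{-t-1}$, and the claim follows from $6q/d\le1/2$.
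\end{pf}

\section{Main results}\label{sec:main}

We begin with the sufficient condition for star boundaries.

\begin{theorem}\label{thm:star}
Suppose Assumptions~\ref{ass:graph} and~\ref{ass:boundary} hold and the initial directions are uniform. There are $C,c>0$, depending only on $K$, such that if
\[
\kappa\ge C(\tau\log n)^9,
\]
then the following holds with probability at least $1-\exp(-c\kappa/(\tau\log n)^8)$. The states enter an open half-space within $4\tau\lceil6\log n\rceil$ steps, and there is consensus with linear convergence of the directions.
\end{theorem}
\begin{pf}
Let $m=4\tau$ and $T=m\lceil6\log n\rceil$. Since $\log(nT)\le2T$, Proposition~\ref{prop:linear} applies. Fix a multiple $t<T$ of $m$. The positive multiples in part (1) of that proposition are at least $(1-\delta)/(1+\delta)$. Hence
\[
\alpha_i(t+m)=\sum_j[U]_{ij}\alpha_j(t)\qquad\text{for a matrix }U\ge0.999\,W^m.
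\]
By \eqref{eq:mix}, the vectors $b_i=\sum_j[W^m]_{ij}\alpha_j(t)$ are within $0.13$ of one another.

Suppose that $|b_i|<0.85$ for all $i$. The triangle inequality gives
\[
\sum_j[U-0.999\,W^m]_{ij}\ge\frac{1-\delta-0.85}{1+\delta}\ge0.14,
\]
so all row sums of $U$ exceed $1.1$. As the vectors are nonnegative, $\min_i\|\alpha_i\|_1$ then grows by a factor of at least $1.1$ between $t$ and $t+m$. This cannot happen for every such $t$, since $1.1^{6\log n}>(1+\delta)\sqrt n\ge\|\alpha_i(T)\|_1$.

Thus, for some $t$, one $b_i$ has norm at least $0.85$. All of them then have norm at least $0.72$, and $b_ib_j^\top\ge0.72^2-0.13^2/2>1/2$. Since $\alpha_i(t+m)\ge0.999\,b_i\ge0$, we get $\alpha_j(t+m)\alpha_1(t+m)^\top>0.49$ for all $j$. On the event in part (2) of the proposition, $x_j(t+m)\nu_1(t+m)^\top>0$ for all $j$. Lemma~\ref{lem:half} completes the proof.
\end{pf}

\begin{corollary}\label{cor:lp}
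Let $2\le p<\infty$, and let agent $i$ be on an $l_{p_i}$-sphere of any radius, where $1\le p_i\le p$. Under Assumption~\ref{ass:graph} and for uniform initial directions, Theorem~\ref{thm:star} holds with $\kappa=\frac2\pi d^{2/p}$ and with constants depending only on $p$.
\end{corollary}
\begin{pf}
The norms $N_r(x)=d^{1/2-1/r}\|x\|_r$ increase with $r$, and $\E N_1(z)=\sqrt{2/\pi}$. The normalized gauges $N_{p_i}/\E N_{p_i}(z)$ are therefore norms bounded by $\nc{\cdot}=\sqrt{\pi/2}\,N_p$. Together with $\|x\|_p\le|x|$, this gives (i). Convexity gives (ii). Finally, $\E N_p(z)^2\le p$, and $l_p$ has type $2$ with constant at most $\sqrt p$ \citep[Chapter~9]{lt}. So (iii) holds with $K=\sqrt{2p}$.
\end{pf}

As an example, take a random digraph in which all in- and out-degrees equal a fixed $k\ge2$, with unit edge weights and self-weights $k+1$. Let all agents share one $l_p$-sphere with $p<\infty$. With probability tending to one, $\tau=O(\log n)$ \citep{bordenave}. Corollary~\ref{cor:lp} then gives consensus with probability tending to one whenever $n\to\infty$ and $n\le\exp(d^{c})$, where $c>0$ depends only on $p$.

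On the Euclidean sphere the dependence on $\tau$ is linear.

\begin{theorem}\label{thm:sphere}
Suppose all agents are on the Euclidean unit sphere, $A$ is diagonally dominant and satisfies Assumption~\ref{ass:graph}, and the initial directions have anisotropy at most $K$. There are $C,c>0$, depending only on $K$, such that if
\[
d\ge C\tau\log^2n,
\]
then the following holds with probability at least $1-e^{-cd/\tau}$. The states enter an open half-space within $C\tau\log^2n$ steps, and there is consensus with linear convergence.
\end{theorem}
\begin{pf}
Let $\rho=(Kn)^{-1/2}$, and let $\xi$ have the law of $\rho z$. The covariance of $(\xi,\dots,\xi)\in\R^{nd}$ has largest eigenvalue $1/(Kd)$. We may therefore write $z_j=b_j+\xi$, with $(b_1,\dots,b_n)$ Gaussian and independent of $\xi$.

Let $M=\lceil3\log(24K\sqrt n)\rceil$, take $m$ and $T$ from Lemma~\ref{lem:gain}, and put $q=dM/(36(T+1))$. Then $T$ is of order $\tau\log^2n$ and $q$ is of order $d/(\tau\log n)$. For large $C$, Proposition~\ref{prop:stein} applies at all $t\le T$, conditionally on the $b_j$. It gives
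\[
2\sqrt K\,\big(\E R(t)^q\big)^{1/q}\le24K\sqrt n\,e^{M/3}\le e^{2M/3}.
\]
By Markov's inequality, $\Pr(2\sqrt KR(t)>e^M)\le e^{-qM/3}$, and $qM$ is of order $d/\tau$. By \eqref{eq:conc}, $\min_jr_j(0)\ge1/(2\sqrt K)$ except with probability $ne^{-cd}$. There are $O(M^2)$ multiples of $m$ in $[0,T]$. Since $d/\tau\ge C\log^2n$, a union bound shows that the hypothesis of Lemma~\ref{lem:gain} holds with the stated probability. Lemma~\ref{lem:half} completes the proof.
\end{pf}

We now show that neither theorem can hold with a dimension much smaller than $\tau$. The average of a large group of agents responds to a common input through a matrix close to $I_d-Q/d$, where $Q$ is positive definite. Over $d$ steps this small correction has an effect of order one. A product of three positive definite matrices can have its whole spectrum in the left half-plane \citep[see][]{ballantine}. Three groups in series can thus create negative feedback out of positive weights.

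\begin{theorem}\label{thm:converse}
There are absolute constants $C$, $K$ and $d_0$ with the following property. For every even $d\ge d_0$ and every multiple $n\ge d^C$ of $6$, there is a matrix $A$ satisfying Assumption~\ref{ass:graph} for which consensus has probability at most $n^{-1/3}$ in each of these two settings:
\begin{enumerate}
\item[(1)] the agents are on three suitable ellipsoids, whose normalized gauges satisfy Assumption~\ref{ass:boundary} with $\kappa=d/4$ and this $K$, and the initial directions are uniform;
\item[(2)] the agents are on the Euclidean unit sphere, and the initial directions have suitable Gaussian laws of anisotropy at most $K$.
\end{enumerate}
In both settings \eqref{eq:dominance} holds and $\tau\le Cd$.
\end{theorem}
\begin{pf}
All constants in this proof are absolute, and $o(\cdot)$ refers to $d\to\infty$.

\emph{Step 1: a stable linear system.}
For $l=1,2,3$, let $E_l$ be the orthogonal projection of $\R^2$ onto the line at angle $l\pi/3$, and let $B_l=\varepsilon E_l+(2-\varepsilon)(I_2-E_l)$. As $\varepsilon\to0$ we have $\varepsilon B_l^{-1}\to E_l$, and $\operatorname{tr}(E_1E_2E_3)=-1/8$. Fix $\varepsilon\in(0,1)$ so that $B_1^{-1}B_2^{-1}B_3^{-1}$ has negative trace. Its determinant is positive, so it is Hurwitz. Consider
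\begin{equation}\label{eq:ode}
\dot v_l=-v_lB_l+bv_{l-1}+\zeta h\quad(l=1,2,3),\qquad\dot h=\zeta h+v_3,
\end{equation}
where $v_l,h\in\R^2$ and $v_0=0$. With $J_l=(sI_2+B_l)^{-1}$, put
\[
G(s)=I_2+J_3+bJ_2J_3+b^2J_1J_2J_3.
\]
Fix $b>0$ so large that $G(0)$ is Hurwitz. As $\zeta\downarrow0$, six eigenvalues of \eqref{eq:ode} tend to those of the $-B_l$, and two tend to zero. If $s$ is one of the latter, eliminating the $v_l$ shows that $s/\zeta$ is an eigenvalue of $G(s)$. Thus \eqref{eq:ode} is asymptotically stable for a small $\zeta\in(0,1)$, which we fix.

Let $Q_l=B_l\otimes I_{d/2}$. Write \eqref{eq:ode}, with $Q_l$ in place of $B_l$, as $\dot S=SH$, where $S=(v_1,v_2,v_3,h)\in\R^{4d}$. A quadratic Lyapunov function for \eqref{eq:ode} gives a norm $|\cdot|_*$, equivalent to $|\cdot|$ with absolute constants, such that
\begin{equation}\label{eq:lyap}
|S+sSH|_*\le(1-c_0s)|S|_*\qquad\text{for }0\le s\le c_0.
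\end{equation}

\emph{Step 2: the network.}
Let $N=n/6$. Group $l$ has $N$ \emph{anchors} $x_{lk}$ and $N$ \emph{relays} $y_{lk}$, with averages $\bar x_l$ and $\bar y_l$. In setting (1), the group has the gauge $(xQ_lx^\top)^{1/2}$. These three ellipsoids are rotated copies of one another. Since $\operatorname{tr}Q_l=d$, Assumption~\ref{ass:boundary} holds with $\nc{\cdot}=2|\cdot|$ for large $d$. In setting (2), the initial Gaussian vectors of the group have covariance $Q_l/d$.

In both settings let $P_l$ be the radial projection of group $l$, put $\bar y_0=0$ and $h=\bar x_1+\bar y_3/d$, and define the update by
\begin{equation}\label{eq:network}
\begin{aligned}
x_{lk}^+&=P_l\big(x_{lk}+\theta\zeta h/d\big),\\
y_{lk}^+&=P_l\big((1-\theta)y_{lk}+\theta x_{lk}+\theta\bar y_l+\theta b\,\bar y_{l-1}/d\big).
\end{aligned}
\end{equation}
This has the form \eqref{eq:alg}, and its graph is strongly connected. For $d\ge b$ the off-diagonal row sums are at most $3\theta$. Fix $\theta>0$ so small that \eqref{eq:dominance} holds with a factor of two to spare. The arguments of the $P_l$ are then bounded away from zero.

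The Markov chain $W$ is at an anchor after one step with probability at least $\theta/2$. From an anchor, it jumps at each step with a probability of order $1/d$, and a fraction $d/(d+1)$ of the jumps go to a uniformly chosen anchor of group $1$. Every row of $W^{d+1}$ therefore dominates a constant multiple of the uniform distribution on those anchors. Hence $\tau\le Cd$.

\emph{Step 3: the initial phase.}
Let $x_{lk}^0$ be the initial anchors, and let $\Pi_{lk}=I_d-\nu_{lk}^\top x_{lk}^0$ be the derivative of $P_l$ at $x_{lk}^0$. In an eigenbasis of $Q_l$, with eigenvalues $q_a$, the matrix $\E[\nu_{lk}^\top x_{lk}^0]$ is diagonal in both settings, with entries $q_a\E[z_a^2/(zQ_lz^\top)]$. These equal $q_a(1+o(1))/d$, since $1/(zQ_lz^\top)\to1$ in mean square.

Consider the decoupled system obtained by deleting all averages from \eqref{eq:network}. Its anchors do not move. Let $\psi$ be the angle between a relay and its anchor, in the inner product whose unit sphere is their boundary. The vector $(1-\theta)y+\theta x$ has length $\ell\ge1-\theta+\theta\cos\psi$, so
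\[
\tan\frac{\psi^+}2=\frac{(1-\theta)\sin\psi}{\ell+(1-\theta)\cos\psi+\theta}\le(1-\theta)\tan\frac\psi2.
\]
Let $t_1=\lceil c_1\log N\rceil$, with $c_1$ chosen below. For large $d$, the following statements hold together with probability at least $1-n^{-1/3}$:
\begin{enumerate}
\item[(a)] the six averages of the decoupled system have norm at most $N^{-1/4}$ for all $t\le t_1$;
\item[(b)] $\frac1N\sum_k\Pi_{lk}$ is within $N^{-1/4}$ of its mean in Frobenius norm, for each $l$;
\item[(c)] initially, $\tan(\psi/2)\le N^{\theta c_1/2}$ for every relay.
\end{enumerate}
Indeed, the decoupled pairs $(x_{lk},y_{lk})$ are independent, bounded and symmetric, and the matrices $\nu_{lk}^\top x_{lk}^0$ have bounded Frobenius norm. By Chebyshev's inequality, (a) or (b) fails with probability $O(N^{-1/2}\log N)$. Statement (c) fails only if a relay starts within an angle $CN^{-\theta c_1/2}$ of the antipode of its anchor. This has probability at most $3N(CN^{-\theta c_1/2})^{d-1}\le1/N$.

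Assume (a)--(c). The largest distance $e(t)$ between a true state and its decoupled counterpart satisfies $e(0)=0$ and $e(t+1)\le C_1(e(t)+N^{-1/4})$ for $t<t_1$. Choose $c_1$, in terms of $C_1$, so that $e(t_1)\le CN^{-1/8}$. By (c), the decoupled relays are within $CN^{-\theta c_1/2}$ of their anchors at time $t_1$. If $N$ exceeds a large enough power of $d$, we conclude that
\begin{equation}\label{eq:start}
|x_{lk}(t_1)-x_{lk}^0|,\ |y_{lk}(t_1)-x_{lk}^0|,\ |\bar x_l(0)|\ \le\ d^{-4},
\end{equation}
and that, in operator norm,
\begin{equation}\label{eq:response}
\frac1N\sum_k\Pi_{lk}=I_d-\frac{Q_l}d+o(1/d).
\end{equation}

\emph{Step 4: the states are trapped.}
Call a time \emph{good} if every $x_{lk}$ and $y_{lk}$ is within $d^{-2}$ of $x_{lk}^0$. At a good time the averages are $O(d^{-2})$, so the arguments in \eqref{eq:network} are within $O(d^{-2})$ of $x_{lk}^0$. In that neighborhood $DP_l=\Pi_{lk}+O(d^{-2})$, because the second derivative of $P_l$ is bounded independently of $d$.

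Write $\Delta y(t)=y(t+1)-y(t)$, and likewise for other quantities. Put
\[
v_l=\Delta\bar y_l/\theta,\qquad S=(v_1,v_2,v_3,h),\qquad\beta=\max_{l,k}|\Delta y_{lk}|.
\]
Suppose $t$ and $t+1$ are good. Since $P_l$ fixes the points of its boundary,
\[
\Delta x_{lk}=\frac{\theta\zeta}d\,h\,\Pi_{lk}+O(d^{-3}|h|),\qquad
\Delta y_{lk}\Pi_{lk}=\Delta y_{lk}+O(d^{-2}\beta).
\]
Subtract the relay updates at times $t$ and $t+1$ and use $\Pi_{lk}^2=\Pi_{lk}$. This gives
\[
\Delta y_{lk}(t+1)=(1-\theta)\Delta y_{lk}
+\theta^2\Big(v_l+\frac{bv_{l-1}+\zeta h}d\Big)\Pi_{lk}+O\big(d^{-2}(|S|+\beta)\big),
\]
where the right side is evaluated at time $t$. Average over $k$, and use \eqref{eq:response} and $\Delta h=\Delta\bar x_1+\theta v_3/d$. For large $d$ we obtain
\begin{align*}
\Big|S(t+1)-S(t)-\frac\theta dS(t)H\Big|&\le o(1/d)\,\big(|S(t)|+\beta(t)\big),\\
\beta(t+1)&\le(1-\theta/2)\beta(t)+C_2|S(t)|_*.
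\end{align*}
Let $V=\max\{|S|_*,\theta\beta/(4C_2)\}$. These two bounds and \eqref{eq:lyap} give $V(t+1)\le(1-c/d)V(t)$.

By \eqref{eq:start}, $V(t_1)\le Cd^{-4}$, and in step $t$ no agent moves by more than $CV(t)$. By induction, every agent stays within
\[
d^{-4}+Cd^{-4}\sum_{s\ge0}(1-c/d)^s=O(d^{-3})
\]
of $x_{lk}^0$, and all times $t\ge t_1$ are good. In particular, $|\bar x_1(t)|\le2d^{-2}$ for all $t\ge t_1$. Under consensus, $\bar x_1(t)$ would converge to a point of the boundary of group $1$, which has norm at least $1/\sqrt2$. So there is no consensus.
\end{pf}

\section{Conclusions}\label{sec:conclusions}

This paper concerns the probability that averaging followed by radial projection reaches consensus on a strongly connected directed graph. For uniform initial directions on a class of symmetric star boundaries, which includes the $l_p$-spheres with finite $p$, an effective dimension polynomial in $\tau\log n$ suffices. On the Euclidean sphere, with diagonally dominant weights and Gaussian initial directions of bounded anisotropy, a dimension of order $\tau\log^2n$ suffices. In both settings a dimension of order $\tau$ is needed in general, once $n$ exceeds a fixed power of $\tau$.

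Two questions are left open. The first is whether the power of $\tau$ in Theorem~\ref{thm:star} can be lowered to one. The second is whether any dependence on $\tau$ is needed on the Euclidean sphere with exactly uniform initial directions. The construction in Theorem~\ref{thm:converse} uses anisotropy and does not apply in that case.

\end{document}
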